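\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{brouwer}{Theorem of Chen and Deng}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Smoothed Hardness of Nash Equilibria in \\ Tree-Like Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polymatrix games with a constant number of actions admit fully polynomial-time approximation schemes on trees and on graphs of constant bandwidth. We show that their exact equilibria can nevertheless remain intractable after random perturbation. For every fixed $\alpha>0$, finding a Nash equilibrium of an $n$-player two-action polymatrix game of sufficiently large constant bandwidth is PPAD-hard under randomized reductions, even when every payoff entry receives independent uniform noise of magnitude $n^{-\alpha}$. The same holds on trees, with a sufficiently large constant number of actions, when the noise is applied to every nonzero entry.

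Thus, unless PPAD has randomized polynomial-time algorithms, a fully polynomial-time approximation scheme for Nash equilibrium does not imply polynomial smoothed complexity.
\end{abstract}

\section{Introduction}

There are two standard responses to the worst-case hardness of Nash equilibrium~\cite{DGP,CDT}. One is to accept an approximate equilibrium. The other is smoothed analysis~\cite{ST04}, which assumes that the payoffs are slightly random. This paper asks whether the success of the first implies the success of the second.

Polymatrix games are a natural place to ask this. Their players sit at the vertices of a graph and play a two-player game with each neighbor. On general graphs, even constant approximation is PPAD-hard~\cite{AR}. On trees, Barman, Ligett, and Piliouras~\cite{BLP} gave a quasi-polynomial approximation scheme for normalized games, which takes expected polynomial time when the accuracy and the number of actions are fixed. Ortiz and Irfan~\cite{OI}, building on~\cite{KLS}, obtained a fully polynomial-time approximation scheme (FPTAS) for constantly many actions. Exact equilibria are PPAD-hard to find in graphical games of bounded pathwidth~\cite{EGG} and, by a theorem of Deligkas, Fearnley, and Savani~\cite{DFS}, in constant-action polymatrix games on trees and paths.

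The reduction in~\cite{DFS} stores a long string in the digits of one probability, and inverse-polynomial noise erases almost all of those digits. One might therefore expect the hard instances to disappear under perturbation. For linear binary optimization this expectation is a theorem: Beier and V\"ocking~\cite{BV} showed that a pseudo-polynomial algorithm yields polynomial smoothed complexity. Spielman and Teng~\cite{ST06} asked more generally how approximation and smoothed complexity are related.

The closest smoothed lower bounds concern bimatrix games. Chen, Deng, and Teng~\cite{CDT} handled inverse-polynomial noise. Boodaghians, Brakensiek, Hopkins, and Rubinstein~\cite{BBHR} handled constant noise, although constant approximation takes only quasi-polynomial time. Both proofs start from the hardness of inverse-polynomial approximation, so neither applies to a class with an FPTAS.

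\paragraph{Results.}
Fix $\alpha>0$ and let the noise be independent and uniform on $[-n^{-\alpha},n^{-\alpha}]$, where $n$ is the number of players. We prove that finding a Nash equilibrium of the perturbed game is PPAD-hard under randomized reductions in two settings:
\begin{itemize}
\item two-action normalized polymatrix games of constant bandwidth (hence of constant degree and treewidth), with noise on \emph{every} payoff entry (Theorem~\ref{thm:band});
\item polymatrix games on trees with a constant number of actions, with noise on every \emph{nonzero} payoff entry (Theorem~\ref{thm:tree}).
\end{itemize}
Hardness persists if we ask only for a $2^{-10n}$-Nash equilibrium, or for a profile within a small constant distance of an exact equilibrium. To our knowledge, these are the first classes of games shown to have both an FPTAS and a smoothed PPAD-hardness result.

The bandwidth and the number of actions are absolute constants that we do not optimize. We do not treat noise of constant magnitude, or trees in which the zero entries are perturbed too.

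\paragraph{Techniques.}
The task is to send a long string across a constant number of real-valued wires, each with an unknown offset and an unknown gain. We encode the string in directions rather than positions. The sender and the receiver each generate a planar curve that is a staircase at many scales, with edges in three directions. An equilibrium corresponds to an intersection of the curves. Randomly translated parallel segments almost never come close. So at each scale, the receiver's direction at the intersection must differ from the sender's, and this constraint transmits bits.

The error probability must be exponentially small, because the channel has to work for all strings at once. This requires directions that agree to exponential precision, whereas the noise tilts them by an inverse-polynomial amount. We therefore make the game calibrate itself. A gadget determines the sign of an unknown, exponentially small gain, and then holds its own output constant. Repeated sign tests align the directions. They run at coarser scales than the message, so their outcomes do not depend on it, and they can afford an inverse-polynomial failure probability.

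The sign test is in the spirit of the Venetian-blind constructions of fractal geometry~\cite{Fal}. The arithmetic gadget and the use of several samples come from~\cite{DGP}. Reducing from a two-dimensional fixed-point problem follows~\cite{Meh,DFS}, and letting one player hold a whole layer of a circuit follows~\cite{DFS}.

\section{Notation and Preliminaries}

\paragraph{Polymatrix Games.}
Each edge $(p,q)$ of the graph carries matrices $A_{p,q}$ and $A_{q,p}$. Under a mixed profile $x$, player $p$ receives $\sum_q x_p^TA_{p,q}x_q$. The profile is an \emph{$\varepsilon$-Nash equilibrium} if no player gains more than $\varepsilon$ by deviating. We call a game \emph{normalized} if the entries of each $A_{p,q}$ lie in $[0,1/\deg(p)]$; this implies the condition used in~\cite{BLP}. A game has \emph{bandwidth} $w$ if the players can be numbered so that $|p-q|\le w$ on every edge. For two actions and fixed $w$, dynamic programming over a grid finds an $\varepsilon$-Nash equilibrium of a normalized game in $n(1/\varepsilon)^{O(w)}$ steps.

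\emph{Full noise} of magnitude $\sigma$ adds an independent uniform number from $[-\sigma,\sigma]$ to every entry of both matrices on every edge. \emph{Zero-preserving noise} does so only for the nonzero entries. An algorithm may read the perturbed entries to as many bits as it wishes.

\begin{definition}[Accurate Profile]
A profile is $r$-accurate if it is a $2^{-10n}$-Nash equilibrium, or if it is within $\ell_\infty$-distance $r$ of an exact Nash equilibrium.
\end{definition}

For large $n$, this includes the exact equilibria of the game with entries rounded to $11n$ bits.

\paragraph{Noisy Circuits.}
A \emph{circuit} is a set of gates, possibly with cycles. Each gate $g$ has an affine form $\ell_g$ in the values of some other gates. A \emph{solution} assigns values so that the following conditions hold.
\begin{itemize}
\item A \emph{linear gate} has the value $\ell_g$, clipped to a specified interval with integer endpoints.
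\item A \emph{comparator}, written $[\ell_g>0]$, has value $1$ if $\ell_g>0$, value $0$ if $\ell_g<0$, and any value in $[0,1]$ if $\ell_g=0$.
\end{itemize}
A value is \emph{clean} if it is $0$ or $1$. An \emph{$\varepsilon$-solution} is a solution of a circuit obtained by changing each constant term by at most $\varepsilon$. A solution of a subcircuit imposes no condition on its inputs.

Throughout, $W$ is a sufficiently large integer, and
\[
\gamma:=W^{-7},\qquad K:=\gamma^{-4}.
\]
The sizes of our circuits, their coefficients, and their intervals are bounded by $W^{O(1)}$.

\begin{definition}[Random Perturbation]
A random $\delta$-perturbation first changes every nonzero coefficient by an arbitrary fixed amount of at most $\delta$. It then draws the constant terms independently, each uniformly from an interval of length at least $2^{-W}$ that lies within $\delta$ of the original constant.
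\end{definition}

A quantity is \emph{negligible} if its absolute value is at most $(\delta+2^{-W})W^{O(1)}$, with an exponent that does not depend on $\delta$. We write $\nu$ for any such quantity, and $a\approx b$ for $a=(1+\nu)b$. We take $\delta$ to be an inverse polynomial in $W$, so small that all negligible quantities below are less than $K^{-3}$. Circuits are described by their unperturbed forms, while all claims concern the perturbed circuit.

We use three elementary constructions.
\begin{itemize}
\item \emph{Weighted sums.} A weight of absolute value between $2^{-W^{O(1)}}$ and $W^{O(1)}$ is a product of polynomially many factors of absolute value at least $1/2$. Chains of linear gates therefore compute affine combinations in which each weight has negligible \emph{relative} error and the constant has negligible additive error. We choose intervals wide enough that no clipping occurs unless we specify it.
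\item \emph{Logic.} AND, OR, and NOT are $[a+b>3/2]$, $[a+b>1/2]$, and $[a<1/2]$. They are correct on clean inputs. One input equal to $0$ forces AND to be $0$, and one input equal to $1$ forces OR to be $1$.
\item \emph{Switches.} For $b\in[0,1]$ and $|z|\le3$, let $b*z$ be $4(1-b)$ plus the value of $z-8(1-b)$ clipped to $[-4,4]$. Always $|b*z|\le9$. If $b=1$, the result is affine in $z$ with slope $\approx1$. If $b=0$, it is a negligible constant.
\end{itemize}

A circuit has \emph{width} $w$ if there is a sequence of sets of at most $w$ gates, called bags, such that each gate occupies consecutive bags and shares one bag with all the gates in its form. Our gadgets are described by loops, nested to constant depth, in which each iteration uses only $O(1)$ gates from the preceding iteration and $O(1)$ gates common to the whole loop. Long sums and disjunctions are accumulated as the loop runs. Listing the iterations in order shows that such a circuit has constant width.

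Our starting point is the following result~\cite{CD}.

\begin{brouwer}
The following problem is PPAD-complete. A Boolean circuit defines a coloring $C:\{0,\dots,2^k-1\}^2\to\{1,2,3\}$ with $C(0,j)=1$ for all $j$, with $C(i,0)=2$ for $i>0$, and with color $3$ on the rest of the boundary. Find a unit square whose corners show all three colors.
\end{brouwer}

\section{A Reliable Channel of Constant Width}

This section builds a circuit that copies $W$ bits from one side to the other, although the two sides share only $O(1)$ gates. We first develop three components: digit chains, quantizers, and sign testers.

\paragraph{Digit Chains.}
A \emph{digit chain} of depth $D$ starts from a gate $\tau_0\in[0,1]$. For each level $0\le k<D$ and each $0\le l\le K$, it has gates
\[
d'_{k,l}=[\tau_k>l/K],\qquad d_{k,l}=[d'_{k,l}>1/2],\qquad \tau_{k+1}=K\tau_k+1-\sum_{l=0}^K d_{k,l}.
\]
Thus $\tau_{k+1}$ is essentially the fractional part of $K\tau_k$. By induction, every $\tau_k$ is within a fixed negligible distance of $[0,1]$. A chain \emph{on} a signal $z$, with $|z|\le1/4$, has $\tau_0=z+1/2$. The constant term of this gate is called the \emph{seed} of the chain.

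Fix clean values for the $d_{k',l}$ with $k'<k$. Then $\tau_k$ is affine in $\tau_0$, with a slope $\approx K^k$ that does not depend on those values. The set of $\tau_0$ consistent with them is a closed interval, called a \emph{cell} of depth $k$. A point of this cell at which the form of some $d'_{k,l}$ vanishes is a \emph{breakpoint} of depth $k$. We count breakpoints with multiplicity over cells and comparators. In any solution, if the form of some $d'_{k,l}$ vanishes, then $\tau_0$ is a breakpoint: consider the first level at which this happens.

A subinterval of length $s$ of a depth-$k$ cell contains at most $1+(1+\nu)K^{k+1}s$ breakpoints of depth $k$. If an interval $I$ meets $n_k$ cells of depth $k$, it follows that $n_{k+1}\le2n_k+(1+\nu)K^{k+1}|I|$. Hence
\begin{equation}\label{eq:cells}
n_k\le 2^k+(1+4/K)K^k|I|,
\end{equation}
and $I$ contains $O(2^k+K^k|I|)$ breakpoints of depth less than $k$.

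\begin{lemma}\label{lem:zoom}
Consider a chain of depth $D\ge W$ on $z$. Fix the perturbation except for the seed, and fix $|c|\le1/5$. There are a number $\Lambda\approx K^D$ and a random variable $c'$, within total variation distance $O(1/K)$ of uniform on $[0,1]$, with the following property. With probability $1-O(1/K)$, every solution with $|z-c|\le10K^{-D-1}$ satisfies $\tau_D=c'+\Lambda(z-c)$.
\end{lemma}

\begin{proof}
The value of $\tau_0$ at $z=c$ is uniform on an interval $I$ with $|I|\ge2^{-W}$, so $2^D\le K^{D-1}|I|$. Let $c'$ be the corresponding value of $\tau_D$. By~\eqref{eq:cells}, its density is at most $1+O(1/K)$, and its support is negligibly close to $[0,1]$. The formula holds unless this value of $\tau_0$ is within $20K^{-D-1}$ of a breakpoint. There are $O(K^D|I|)$ breakpoints that close to $I$, so this has probability $O(1/K)$.
\end{proof}

\paragraph{Quantizers.}
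The next gadget produces a fine staircase that follows a straight line.

\begin{lemma}\label{lem:quant}
For $r\le1/10$ and $T\ge1$, with $T$ and $\log(1/r)$ polynomial in $W$, there is a constant-width circuit with inputs $|z|\le1/10$ and $b\in[0,1]$, an output $q$, and a flag $f\in[0,1]$. Fix its perturbation except for the seeds.
\begin{enumerate}
\item[(i)] There is an affine map $A$ of slope $\approx1$, independent of the seeds, such that $|q-A(z)|\le r$ in every solution. If $b=0$, then $q=A(z)$.
\item[(ii)] For every fixed interval $I\subseteq[-1/10,1/10]$, the seeds determine a finite set $P$ and a finite family $\mathcal Q$ of intervals of length at most $0.6^T$, with
\[
\E\bigl[|P|+|\mathcal Q|\bigr]=O\bigl(1+2^WKT|I|/r\bigr).
\]
In every solution with $b=1$ and $z\in I$, if $f>0$ then $z\in P$, and if $f<1$ then $q$ lies in an interval of $\mathcal Q$.
\end{enumerate}
\end{lemma}

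We call $r$ the \emph{resolution} of the quantizer. It is \emph{enabled} if $b=1$ and \emph{disabled} if $b=0$.

\begin{proof}
Let $D$ be the least integer with $6TK^{-D}\le r$, and put $z_0=z$. For $0\le t<T$, place a chain of depth $D$ on $z_t$, with last gate $\tau^{(t)}_D$, and set
\[
z_{t+1}=z_t-\tfrac12K^{-D}\bigl(b*\tau^{(t)}_D\bigr).
\]
Let $q=z_T$. Let $f$ be the OR, over all gates $d'$ of these chains, of $[d'>1/4]$ AND $[d'<3/4]$. Define $A$ as the map computed when $b=0$. Each stage deviates from this map by at most $6K^{-D}$, which gives~(i).

Now let $b=1$. A \emph{branch} at stage $t$ is the set of $z\in I$ consistent with given clean values of all gates $d$ in the earlier stages. Branches are intervals with disjoint interiors. On each of them $z_t$ is affine in $z$, with slope in $[0.4^t,0.6^t]$. Their images therefore have total length at most $0.6^t|I|$.

The chain of stage $t$ has $O(K^D)$ breakpoints. Its seed has density at most $2^W$ and is independent of those images. So the expected number of pairs consisting of a branch and a breakpoint that it hits is $O(2^WK^D0.6^t|I|)$. Each pair determines one value of $z$, which we put in $P$. Each pair also increases the number of branches by at most one. Let $\mathcal Q$ consist of the images of the final branches. Summing over $t$ and using $K^D\le6KT/r$ gives the bound in~(ii).

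If $f>0$, some $d'$ is not clean, so its form vanishes. The first stage at which a form vanishes shows that $z\in P$. If $f<1$, no $d'$ is negligibly close to $1/2$. Then every $d$ is clean, so $q$ lies in the image of a final branch.
\end{proof}

\paragraph{Sign Testers.}
A tester emits a signal $a$ and observes a signal $z$ that depends on $a$ through an unknown gain. Put $\theta:=K^{-2/\gamma-2}$.

\begin{lemma}\label{lem:test}
For $2^{-W^{O(1)}}\le\lambda\le K^{-W-2}$, there is a constant-width circuit with input $z$ and outputs $a\in[-2,2]$ and $b\in[0,1]$, with the following property. Fix its perturbation except for the seeds, and fix $|c|\le1/10$ and $|g|\le1/2$. With probability $1-O(W\gamma)$, all solutions satisfying
\begin{equation}\label{eq:promise}
|z-c-\lambda ga|\le\lambda\theta^W
\end{equation}
have the same value of $a$ and the same clean value of $b$. Moreover, $b=0$ if $g\ge0.2$, and $b=1$ if $g\le-0.2$.
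\end{lemma}

\begin{proof}
We first build a \emph{trial}, which works under the weaker promise $|z-c-\lambda ga|\le3\lambda\theta$ with $|g|\le0.55$. Its output $a$ will be constant, and it will raise a clean alarm bit. The alarm will be $0$ if $g\ge0.15$, and it will be $1$ with probability at least $0.04$ if $g\le-0.15$.

\emph{Construction.} Multiplying $z$ by a weight in $(1/K,1]$, we may assume $\lambda=K^{-D-1}$ with $D\ge W$. Let $y$ be the last gate of a chain of depth $D$ on $z$. By Lemma~\ref{lem:zoom}, with probability $1-O(1/K)$ we have
\[
|y-c'-g'a/K|\le\theta/2.
\]
Here $g'\approx g$ is fixed and $c'$ is nearly uniform on $[0,1]$. Build a second chain $\tau_0,\dots,\tau_{2/\gamma}$, whose first gate is the comparator
\[
\tau_0=\Bigl[\,y-\tau_0+\gamma\sum_{k=2}^{2/\gamma}K^{-k}\tau_k>0\Bigr].
\]
The expression in brackets is computed by a weighted sum. Let $a$ be the zigzag $\sum_{l=0}^{K-1}(-1)^l a^{(l)}$, where $a^{(l)}$ is $K\tau_0-l$ clipped to $[0,1]$. Then $a$ is a continuous function of $\tau_0$ with values negligibly close to $[0,1]$.

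The alarm is the AND of two conditions, both implemented by logic gates. The first is that the depth-$1$ cell of $\tau_0$, which is approximately $[l/K,(l+1)/K]$, has $l$ even. The second is that no gate $d$ of the second chain at a level below $1/\gamma$ satisfies $[d>\gamma/4]$ AND $[d<1-\gamma/4]$.

\emph{The equation.} Assume $c'\in[\gamma,1-\gamma]$. Then $\tau_0=0$ would make the form of $\tau_0$ positive, and $\tau_0=1$ would make it negative. So the form vanishes. For $k\ge1$ put
\[
F_k=\tau_0-g'a/K-\gamma\sum_{i=2}^kK^{-i}\tau_i .
\]
Here we use the perturbed weights and include the perturbed constant, normalized so that $y$ has weight one. Every solution then satisfies
\begin{equation}\label{eq:F}
|F_k-c'|\le K^{-k-1}\qquad(1\le k\le2/\gamma).
\end{equation}

Call $[0,1]$ a \emph{regular} cell of depth $0$. The regular children of a regular cell are the $K-2$ cells lying between its breakpoints $l$ and $l+1$, for $1\le l\le K-2$. A regular cell of depth $k$ has length $\approx K^{-k}$. On a regular cell of depth $k\ge2$ inside the $l$th cell of depth $1$, the function $F_k$ is affine with slope
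\[
\mu_k=1-(-1)^lg'-(k-1)\gamma+\nu .
\]
The same holds for $k=1$, except negligibly close to the ends of the cell. The function $F_1$ is continuous and increasing on $[0,1]$.

\emph{Exceptional offsets.} We exclude two sets of values of $c'$.
\begin{itemize}
\item For every regular cell of depth $1\le k\le2/\gamma$, exclude the points within $\gamma^2K^{-k}$ of the two end values of $F_k$ on that cell. Their total measure is at most $8\gamma$.
\item Inside each regular cell of depth $1$, take the first $k$ with $\mu_k\le3\gamma$; it satisfies $k<2/\gamma$. Exclude the points within $K^{-k-1}$ of the $F_k$-images of the regular depth-$k$ cells there. There are at most $K^{k-1}$ such images, each of length $O(\gamma K^{-k})$. Over all depth-$1$ cells, the total measure is $O(\gamma)$.
\end{itemize}

\emph{Descent.} Suppose $c'$ is not excluded. By~\eqref{eq:F} and the monotonicity of $F_1$, all solutions lie in the interior of one regular cell of depth $1$.

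Suppose they all lie in the interior of one regular cell of depth $k$. The second exclusion, applied at this depth and the earlier ones, gives $\mu_k>3\gamma$, so $\mu_{k+1}>0$. The first exclusion, \eqref{eq:F}, and $\mu_k\le2$ keep $\tau_0$ at distance at least $3K^{-k-1}$ from the ends of the cell. Hence only regular children matter.

As $\tau_0$ crosses the cell, $F_{k+1}$ increases along each child. At each breakpoint it increases by $\approx\gamma K^{-k-1}$ while $\tau_0$ stays fixed and one gate $d$ moves from $0$ to $1$. We call this a \emph{jump} at depth $k$. By the first exclusion, the interval $c'\pm K^{-k-2}$ contains no end value of a child. So either all solutions lie in the interior of one child, or they all lie in one jump.

The descent must end in a jump, because $\mu_k$ eventually drops to $3\gamma$ or below. Thus $\tau_0$, and hence $a$, is the same in all solutions. The first exclusion puts the moving gate $d$ in $[\gamma/2,1-\gamma/2]$, and the gates at earlier levels are clean. So the alarm is clean. It equals $1$ exactly when $l$ is even and the jump has depth at least $1/\gamma$.

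If $g'\ge0.1$ and $l$ is even, then $\mu_k>3\gamma$ forces $k<1/\gamma$, so the alarm is $0$. Now let $g'\le-0.1$. If the alarm is $0$, then $c'$ lies in the $F_1$-image of an odd cell, or in a jump of depth below $1/\gamma$ inside an even cell. The first set has measure at most $(1+g')/2+o(1)$. The second has measure at most $(1+o(1))\gamma/2$ at each depth. The total is at most $0.95+o(1)$. This proves the claims about a trial, with failure probability $O(\gamma)$.

\emph{Repetition.} Use $W$ trials with outputs $a_0,\dots,a_{W-1}$, where trial $i$ has parameter $\lambda\theta^i$. Set $a=\sum_i\theta^ia_i$, and let $b$ be the OR of the alarms. Expose the seeds in order. Once $a_0,\dots,a_{i-1}$ are fixed, \eqref{eq:promise} implies the promise of trial $i$, with a gain $\approx g$ and a constant that does not depend on the remaining seeds. The total failure probability is $O(W\gamma+0.96^W)=O(W\gamma)$.
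\end{proof}

\paragraph{The Channel.}
Set
\[
\rho=2^{-5W^2},\qquad H=140W^3,\qquad \omega=\theta^WK^{-H},\qquad \kappa=\omega^{7H},\qquad \varepsilon=3^{-W}\rho^{3W+1}.
\]
Then $0.9^H\le\rho^{3W+1}$. All quantizers use the least $T$ with $0.6^T\le\kappa^W\varepsilon/2$, which is polynomial in $W$. Let $e_1=(1,0)$, $e_2=(0,1)$, and $e_3=(-1,-1)$, with indices taken modulo $3$.

The channel has a sender side $S$, with inputs $u_1,\dots,u_W\in[0,1]$, and a receiver side $R$. Each side has gates $z_{j,i}$ for $0\le j\le W+1$ and $i\in\{1,2,3\}$; we call $i$ the \emph{lane}. The sides meet at the \emph{bus}
\[
(X,Y)=\sum_i\bigl(z^S_{W+1,i}+z^R_{W+1,i}\bigr)e_i .
\]
Three further gates compute $L_1=Y$, $L_2=-X$, and $L_3=X-Y$. We also write $L_i$ for the perturbed linear part of this gate. Its kernel is spanned by a vector $\tilde e_i$ negligibly close to $e_i$, and $L_i(e_{i\pm1})\approx\pm1$.

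\emph{Blocks.} For $1\le j\le W+1$, each side has three blocks $(j,i)$. Number the six blocks of layer $j$ by $r=1,\dots,6$. Block $(j,i)$ has gates
\begin{align*}
x_H&=z_{j-1,i},\qquad x_{h-1}=\omega^ra_h+\omega^7x_h\quad(1\le h\le H),\\
y&=x_0+\sum_{h=1}^H0.1\cdot0.9^h\,\omega^{7h}\bigl(2(b_h*x_h)-x_h\bigr).
\end{align*}
Here $(a_h,b_h)$ is the output of a sign tester with input $L_i$ and parameter
\[
\lambda=\kappa^{W+1-j}\,\omega^{7(h-1)+r}\,0.9^h .
\]
The block passes $y$ through quantizers to obtain a gate $q$. A quantizer of \emph{scale} $\rho^e$ in layer $j$ has resolution $\kappa^j\rho^e$. For $j\le W$, a receiver block has one quantizer, of scale $\rho^{3j-1}$. A sender block has two in series: an \emph{early} one of scale $\rho^{3j-2}$ and a \emph{late} one of scale $\rho^{3j}$. In layer $W+1$ we take $q=y$. Finally,
\[
z_{j,i}=-x_0^{(j,i-1)}-q^{(j,i+1)} ,
\]
where the superscripts name blocks on the same side.

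\emph{Control.} Each side tracks a \emph{live} lane $\ell_j$ using logic gates, starting from $\ell^S_0=1$ and $\ell^R_0=2$. In layer $j\le W$, it enables only a quantizer of block $(j,\ell_{j-1})$. The sender enables the early one if $u_j=1$ and the late one if $u_j=0$. This choice is made by AND gates with $u_j$ and its negation. Let $f_j$ be the flag of the enabled quantizer. Set $\ell_j=\ell_{j-1}+1$ if $f_j=0$, and $\ell_j=\ell_{j-1}-1$ if $f_j=1$. The outputs of the channel are the receiver's flags $f^R_1,\dots,f^R_W$.

\emph{Feedback.} Choose $D$ with $K^{-D}=\kappa^{W+1}$, and place chains of depth $D$ on $X$ and on $Y$. Their last gates, clipped to $[-1,2]$, are $z^S_{0,1}$ and $z^R_{0,2}$, respectively. The other gates $z_{0,i}$ have the zero form.

In every solution, all $|x_h|\le3$. The gates $x_0$, $y$, $q$, the lanes with $j\ge1$, and the bus have negligible values. So the input ranges of all gadgets are respected.

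Suppose that the $a_h$ and $b_h$ in the layers after $j$ have fixed values, with the $b_h$ clean. Let $v_{j,i}\in\R^2$ be the gain from $z_{j,i}$ to the bus when each later quantizer is replaced by its affine map $A$.

\begin{lemma}\label{lem:cal}
Fix the perturbation of the channel except for the seeds. With probability $1-O(W^{-2})$ over the seeds of the testers, each $a_h$ and $b_h$ has the same value in all solutions, whatever the inputs and the other seeds. The $b_h$ are clean. In every block, $x_0$ and $y$ are then affine in $x_H$ with slopes $\approx\kappa$. For $j\le W$, on both sides,
\begin{equation}\label{eq:dir}
v_{j,i}=\kappa^{W+1-j}\bigl(m_{j,i}\,\tilde e_i+O(0.9^H)\bigr)\qquad\text{with } m_{j,i}\approx1 .
\end{equation}
\end{lemma}

\begin{proof}
Expose the testers by decreasing $j$, then increasing $h$, then increasing $r$. Suppose the layers after $j$ have been handled, and put $U=\kappa^{W+1-j}$. Then $v_{j,i}/U$ is negligibly close to $e_i$.

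For block $(j,i)$, let $G_h$ be the gain from $x_h$ to $L_i$ once $b_1,\dots,b_h$ are fixed. Put
\[
g_h=\frac{G_{h-1}}{U\omega^{7(h-1)}0.9^h}.
\]
The direct route from $x_0$ to $L_i$ has gain $\approx-U$, and the route through $y$ has gain $\approx U$. Hence $g_1$ is negligible. While $|g_h|\le0.4$, the definition of the block gives
\begin{equation}\label{eq:trim}
g_{h+1}=\frac{g_h+0.1(2b_h-1)}{0.9}+\nu .
\end{equation}

Consider tester $(j,h,r)$, and expand $L_i$ using the values fixed so far. We obtain a constant, a term $\lambda ga_h$ with $g\approx g_h$, and three kinds of remainder:
\begin{itemize}
\item the outputs $a_h$ of the blocks numbered after $r$, contributing $O(U\omega^{7(h-1)+r+1})$;
\item the gates $x_h$ of the six blocks, and their switched terms of index at least $h$, contributing $O(U\omega^{7h})$;
\item the deviations of quantizers from their affine maps, contributing $O(\kappa^{W+1})=O(U\kappa)$.
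\end{itemize}
Together these are $O(\lambda\omega/0.9^h)$, which is at most $\lambda\theta^W$. The constant and $g$ do not depend on the inputs or on any unexposed seed. So Lemma~\ref{lem:test} applies and fixes $a_h$ and $b_h$. Its guarantee on $b_h$, together with~\eqref{eq:trim}, gives $|g_{h+1}|\le0.4$.

At the end of the layer, $L_i(v_{j-1,i})=O(U\kappa\,0.9^H)$. This gives~\eqref{eq:dir} for some number $m_{j-1,i}$. To estimate it, write
\[
v_{j-1,i}=-\beta\,v_{j,i+1}-\beta'v_{j,i-1},\qquad \beta\approx\kappa,\quad|\beta'|\le3\kappa .
\]
Applying $L_{i-1}$, which nearly annihilates $v_{j,i-1}$, gives $m_{j-1,i}=m_{j,i+1}+\nu$, where $m_{W+1,\cdot}=1$. The errors thus add up over the layers and stay negligible. Applying $L_i$ gives $\beta'\approx\kappa$.

There are $6H(W+1)=O(W^4)$ testers, and each fails with probability $O(W\gamma)=O(W^{-6})$.
\end{proof}

\begin{lemma}\label{lem:channel}
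Under a random $\delta$-perturbation, with probability $1-O(W^{-2})$, every solution of the channel with $u\in\{0,1\}^W$ has $f^R_j=u_j$ for all $j$.
\end{lemma}

\begin{proof}
Condition on the outcome of Lemma~\ref{lem:cal}. The seeds of the quantizers and of the two feedback chains remain independent and uniform. Put $w_{j,i}=\kappa^{-j}z_{j,i}$ and $\Gamma=\kappa^{-W-1}(X,Y)$. For any layers $j$ and $j'$,
\begin{equation}\label{eq:bus}
\Gamma=\text{const}+\kappa^{-W-1}\sum_i\bigl(v^S_{j,i}z^S_{j,i}+v^R_{j',i}z^R_{j',i}\bigr)+E .
\end{equation}
Each quantizer after layer $j$ on the sender side, or after layer $j'$ on the receiver side, contributes to $E$ at most a constant times its scale. A disabled quantizer contributes nothing. The constant in~\eqref{eq:bus} depends on $j$ and $j'$, but not on the remaining seeds.

\emph{The bus avoids sets of small area.} Write $s=z^S_{0,1}$. By~\eqref{eq:dir} and~\eqref{eq:bus} with $j=j'=0$, we have $X=c+K^{-D}(s+\nu)$ for a constant $c$. Apply Lemma~\ref{lem:zoom} to the first $D-1$ levels of the chain on $X$. It gives $\tau_{D-1}=c'+s/K+\nu$. Since $s=\tau_D+\nu$, the last level yields
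\[
\sum_l d_{D-1,l}=Kc'+1+\nu .
\]
With probability $1-O(1/K)$, the number $Kc'$ is at distance at least $1/K$ from every integer. Then some $d_{D-1,l}$ is not clean, so the first gate of the chain is a breakpoint. The same argument applies to $Y$.

There are $O(K^{2D})$ pairs of breakpoints, and the two seeds have joint density at most $4^W$. Rescaling by $\kappa^{W+1}=K^{-D}$ multiplies areas by $K^{-2D}$. Hence, for any set $Z\subset\R^2$ independent of these two seeds,
\begin{equation}\label{eq:avoid}
\Pr[\text{some solution has both first gates at breakpoints and }\Gamma\in Z]=O\bigl(4^W\operatorname{area}(Z)\bigr).
\end{equation}

\emph{Boxes.} Fix $u\in\{0,1\}^W$ and one side. Let $\rho_j$ be the scale that this side uses in layer $j$, with $\rho_0=1$. A \emph{box of type $i$} in layer $j$ is a product of three intervals: one of length $3\rho_j$ in lane $i$, and two of length $3^j\varepsilon$. We construct families $\B_j$ of boxes such that, whenever $f_1,\dots,f_{j-1}$ are clean,
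\begin{equation}\label{eq:box}
\begin{aligned}
f_j<1&\ \Longrightarrow\ w_j\text{ lies in a box of $\B_j$ of type }\ell_{j-1}+1,\\
f_j>0&\ \Longrightarrow\ w_j\text{ lies in a box of $\B_j$ of type }\ell_{j-1}-1.
\end{aligned}
\end{equation}
The family $\B_0$ is a single box of type $\ell_0$.

Take a box of type $\ell$ in $\B_{j-1}$. It confines the input of the relevant quantizer of block $(j,\ell)$ to an interval of length at most $4\kappa^j\rho_{j-1}$. Apply Lemma~\ref{lem:quant} to that interval. The other quantizers of the layer are disabled, hence affine.

A point of $P$ fixes $w_{j-1,\ell}$, and it confines the quantizer's output to an interval of length $2\kappa^j\rho_j$. That output feeds lane $\ell-1$, so $w_j$ lies in one box of type $\ell-1$. An interval of $\mathcal Q$ confines the output to length $\kappa^j\varepsilon/2$. By Lemma~\ref{lem:quant}(i), it also confines $w_{j-1,\ell}$ to length $2.1\rho_j$. That value feeds lane $\ell+1$ through $x_0$, so $w_j$ lies in one box of type $\ell+1$. In both cases each short side is the sum of at most two short intervals, with weights $\approx1$. This proves~\eqref{eq:box}.

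The seeds of layer $j$ are independent of $\B_{j-1}$. So each box has, in expectation, at most $O(2^WKT\rho_{j-1}/\rho_j)\le4^W\rho_{j-1}/\rho_j$ successors. Therefore
\begin{equation}\label{eq:count}
\E|\B_j|\le4^{W^2}/\rho_j .
\end{equation}

\emph{Parallel boxes.} Order the $2W$ pairs (side, layer) by decreasing scale, and call them \emph{moves}. In round $j$, the sender moves first if $u_j=1$, and the receiver moves first if $u_j=0$.

After a given move, suppose the sides have reached layers $j$ and $j'$, with scales $\rho_S$ and $\rho_R$. Then $E=O(\rho\min(\rho_S,\rho_R))$ in~\eqref{eq:bus}. If $w^S_j$ and $w^R_{j'}$ lie in given boxes of the \emph{same} type $i$, then~\eqref{eq:dir} confines $\Gamma$ to a rectangle parallel to $\tilde e_i$. Its length is $O(\max(\rho_S,\rho_R))$, and its width is
\[
O\bigl(\rho\min(\rho_S,\rho_R)+3^W\varepsilon+0.9^H\bigr)=O\bigl(\rho\min(\rho_S,\rho_R)\bigr).
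\]
So its area is $O(\rho\,\rho_S\rho_R)$.

Let $Z$ be the union of these rectangles over all $u$, all moves, and all pairs of boxes of the same type. The two sides have independent seeds, so~\eqref{eq:count} gives
\[
\E\operatorname{area}(Z)=O\bigl(W2^W16^{W^2}\rho\bigr)=2^{-W^2+O(W)} .
\]
By~\eqref{eq:avoid}, with probability $1-O(1/K)$ no solution has $\Gamma\in Z$.

\emph{Decoding.} Assume this event, and take a solution with clean $u$. Suppose that before round $j$ all earlier flags are clean, and that the live lanes of the sender and the receiver are $\ell$ and $\ell+1$. This holds for $j=1$.

If $u_j=1$, the sender moves first. It cannot enter a box of type $\ell+1$, so~\eqref{eq:box} gives $f^S_j=1$, and its lane becomes $\ell-1$. The receiver then cannot enter type $\ell+2=\ell-1$. So $f^R_j=1$, and its lane becomes $\ell$.

If $u_j=0$, the receiver moves first. It cannot enter type $\ell$, so $f^R_j=0$, and its lane becomes $\ell+2$. The sender then cannot enter type $\ell-1=\ell+2$. So $f^S_j=0$, and its lane becomes $\ell+1$.

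In both cases $f^R_j=u_j$, and the hypothesis holds for the next round.
\end{proof}

\section{Smoothed Hardness}

We now use channels to evaluate a Boolean circuit in constant width, and then convert the resulting noisy circuit into a game.

\begin{lemma}\label{lem:circuit}
Given an instance $C$ of the problem of Chen and Deng, we can construct in polynomial time a circuit of constant width, with $N\ge W$ gates and nine designated strings of comparators, called samples. Under a random $\delta$-perturbation, with probability $1-O(1/W)$, every $2^{-4N}$-solution has three clean samples that encode differently colored corners of one unit square.
\end{lemma}

\begin{proof}
Encode each coordinate by its $k$-bit reflected Gray code. The codes of $0$ and $2^k-1$ are $0\cdots0$ and $10\cdots0$. Two strings that differ in one position encode consecutive integers if that position is last, or if it is followed by $10\cdots0$.

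Choose a sufficiently large $W$, polynomial in the size of $C$, such that the indicators of the three colors can be computed from the codes by a table with $W$ rows of $W$ bits. The first row holds the input, padded with zeros. Every later bit is a function of at most three neighboring bits of the preceding row. Such a table is obtained by evaluating one gate at a time and using adjacent swaps.

\emph{Samples.} For the first coordinate, start from a comparator $p_1$, specified below. Set
\[
p_{i+1}=[p_i>0.2]\text{ AND }[p_i<0.8].
\]
For $t=1,\dots,9$, bit $i$ of sample $t$ is $[p_i>0.4+0.02t]$. If $p_i\notin[0.4,0.6]$, these nine bits are clean and equal. If $p_i\in[0.4,0.6]$, at most one of them is not clean, and the following values $p_{i+1},p_{i+2},\dots$ are $1,0,0,\dots$. So the clean samples encode at most two integers, which are consecutive. If $p_1=0$, all samples encode $0$. If $p_1=1$, they all encode $2^k-1$.

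Treat the second coordinate in the same way, starting from a comparator $p'_1$. At least seven samples are clean in both coordinates, and they lie in one unit square.

\emph{Evaluation.} For each sample, evaluate a separate copy of the table. Send each row through its own channel, and compute the next row from the channel's outputs. Let $n_c$ be the sum of the nine indicator outputs for color $c$. Close the circuit with
\[
p_1=[n_1>3],\qquad p'_1=[n_2>3].
\]

This circuit has constant width. Each side of a channel is a loop over $j$ whose $j$th iteration touches only input or output $j$. The receiver of one channel, the next row, and the sender of the next channel therefore form a single loop. Consecutive loops share only the $O(1)$ gates at which the two sides of a channel meet. The sampling gates and the nine first senders also form a single loop, and the nine copies can then be listed one after another.

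By Lemma~\ref{lem:channel}, with probability $1-O(1/W)$ all of the at most $9W$ channels work. Then every clean sample is colored correctly in every solution.

If the form of $p_1$ were positive, no clean sample would have color $1$, so $n_1\le2+\nu$. If it were negative, all clean samples would have color $1$, so $n_1\ge7+\nu$. Both are contradictions, so $n_1=3+\nu$. If the form of $p'_1$ were positive, we would have $n_2\le2+\nu$. If it were negative, we would have $n_1+n_2\ge7+\nu$, so $n_2\ge4+\nu$. Hence $n_2=3+\nu$ as well. Colors $1$ and $2$ therefore each appear on at least one and at most three clean samples. Since there are at least seven clean samples, color $3$ also appears.

\emph{Approximate solutions.} Fix the coefficients. The \emph{status} of a solution records, for each gate, whether its value is at the bottom, at the top, or in the interior of its interval. The conclusion of the lemma depends only on the status. For a given status, the vectors of constants that admit such a solution form a convex set, since they are a projection of a set defined by linear conditions. So the vectors admitting a solution that violates the conclusion form a union of at most $3^N$ convex sets. We have shown that this union has probability $O(1/W)$.

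Enlarging a convex set by $\pm\epsilon$ in one coordinate preserves convexity and increases its probability by at most $2\epsilon2^W$. The $2^{-4N}$-neighborhood of the union in $\ell_\infty$ therefore adds at most $3^N\cdot2N\cdot2^{W-4N}=O(1/W)$ to the probability.
\end{proof}

\begin{lemma}\label{lem:games}
Fix $\alpha>0$. From the circuit of Lemma~\ref{lem:circuit} we can construct in polynomial time each of the following:
\begin{enumerate}
\item[(a)] a normalized two-action polymatrix game of constant bandwidth, subjected to full noise;
\item[(b)] a polymatrix game on a tree, with a constant number of actions and entries in $[-1,1]$, subjected to zero-preserving noise.
\end{enumerate}
The noise has magnitude $\sigma=n^{-\alpha}$. Outside an event of probability $o(1)$, it induces a mixture of random $\delta$-perturbations of the circuit. Every $2^{-10n}$-Nash equilibrium yields a $2^{-4N}$-solution. The value of each comparator is, up to a negligible error, the probability of a designated action divided by an absolute constant $\eta$, with $\eta=1$ in~(a).
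\end{lemma}

\begin{proof}
\emph{Removing comparators.} Replace $[\ell>0]$ by linear gates
\[
g_0=\ell+1/2,\qquad g_{i+1}=3g_i-1\quad(0\le i<5N),
\]
all clipped to $[0,1]$, with output $g_{5N}$. Under a negligible perturbation, let $t$ be the value of $g_0$ that produces the output $1/2$. Then $t=1/2+\nu$. Every step has slope at least $2$ until it clips. So the output is $1$ if $g_0\ge t+2^{-5N}$, and it is $0$ if $g_0\le t-2^{-5N}$. It thus acts as a perturbed comparator, up to a change of $2^{-5N}$ in the constant. The width stays constant.

\emph{Layers.} Give every gate a home bag that also contains its inputs. In every other bag containing the gate, place a copy that reads the neighboring bag in the direction of home. Give the copies slightly wider intervals, so that they never clip. Each home gate now reads the versions of its inputs in its own bag. A copy is an affine function of its original, so perturbing the copies only perturbs the original forms negligibly.

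Represent each gate $g$ by two variables in $[0,1]$. The variable $p_g$ is its value $x_g$, rescaled from its interval, and $p_{g^*}$ is auxiliary. Give them the forms
\[
\psi_{g^*}=\ell_g-x_g,\qquad\psi_g=p_{g^*}-1/2 .
\]
Require $p_v=1$ when $\psi_v>0$, and $p_v=0$ when $\psi_v<0$. Call two variables neighbors if one occurs in the form of the other. Put the variables $p_g$ of bag $i$ in layer $2i$. Put each $p_{g^*}$ in the adjacent odd layer on the side from which $g$ reads, or in layer $2i+1$ for a home gate. The resulting layers $V_1,\dots,V_r$ have size at most a constant $w$, and neighbors lie in consecutive layers.

Suppose each $\psi_v$ is changed by a negligible affine function of the neighbors of $v$. A clean $p_{g^*}$ still forces $p_g=p_{g^*}$. All neighbors of $g^*$ already occur in $\psi_{g^*}$. Dividing that form by the magnitude of the coefficient of $x_g$ shows that $x_g$ is the clipped value of a perturbed $\ell_g$. So we obtain a $2^{-5N}$-solution of a perturbation of the original circuit.

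From now on, divide all $\psi_v$ by a sufficiently large polynomial in $W$.

\emph{Game (a).} Make every variable a player with actions $0$ and $1$, adjacent to its neighbors. Distribute $\psi_v$ over the incident edges as the payoff of action $1$, and give action $0$ payoff zero. Add a small constant to all entries, so that the game is normalized with room for the noise. Its bandwidth is at most $2w$. Full noise changes each $\psi_v$ by an affine function of its neighbors, with coefficients $O(\sigma)$.

For each player, choose one incident edge, and let $\xi_0,\xi_1$ be the noise in the two entries of action $1$ on that edge. Condition on the differences $\xi_1-\xi_0$ and on all other noise. This fixes all coefficients. The constants of the $\psi_v$ are then independent and uniform on intervals. Such an interval is shorter than $2^{-W}$ only if $\xi_0$ or $\xi_1$ is within $2^{-W}$ of $\pm\sigma$. This has probability $O(2^{-W}/\sigma)$ per player.

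\emph{Game (b).} Put $\eta=1/(8w)$. Assume that the absolute values of the constant and the coefficients of each $\psi_v$ sum to at most $\eta$. Take a path of $r+1$ players. Player $i$ has an idle action, an action $v$ for each $v\in V_i$, and an action $\bar v$ for each $v\in V_{i-1}$. Write $\pi(\cdot)$ for the probabilities of actions. Relative to the idle action, set the payoffs to
\[
v:\ \ \eta\,\psi_v(\pi/\eta)-\pi(\bar v),\qquad\qquad \bar v:\ \ \pi(v)-\eta .
\]
The linear terms are entries on path edges, and all other entries on those edges are zero. The constant terms are paid on an edge to a leaf with a single action. We add $1/2$ to all of the path player's entries on that edge, so that they all receive noise.

We claim that in equilibrium every path player uses the idle action. Argue downward from $i=r+1$. The claim for player $i+1$ gives $\pi(v)\le2\eta$ for all $v\in V_i$; for $i=r+1$ this is vacuous. If player $i$ never idles, then some $\bar v$ with $v\in V_{i-1}$ has probability at least $(1-2w\eta)/w=6\eta$. Then $v$ is worse than idling, so $\pi(v)=0$. This makes $\bar v$ worse than idling, a contradiction.

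Hence every relative payoff is at most zero, with equality for actions that are used. Let $\eta_v\approx\eta$ be the value of $\pi(v)$ at which the perturbed relative payoff of $\bar v$ vanishes. Put $p_v=\pi(v)/\eta_v\in[0,1]$. The relative payoff of $v$ is $\eta\tilde\psi_v(p)$ minus a positive multiple of $\pi(\bar v)$, where $\tilde\psi_v$ is an $O(\sigma)$-perturbation of $\psi_v$ in the same variables. If $\tilde\psi_v>0$, then $\pi(\bar v)>0$, so $p_v=1$. If $\tilde\psi_v<0$, then $p_v=0$. Condition on all noise except the leaf entries of the actions $v$. The constants of the $\tilde\psi_v$ are then independent and uniform.

\emph{Distribution.} In both games, add polynomially many dummy players so that $\sigma$ is small enough to keep all induced changes below $\delta$. In~(a) they form a separate path, and in~(b) they are attached by zero matrices. Since $n$ remains polynomial in $W$, the short intervals in~(a) have total probability $o(1)$.

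For each original gate, leave free only the constant of its own $\psi_{g^*}$, or that of $\psi_{g_0^*}$ for a comparator. Condition on all the others. Undoing the polynomial scaling only lengthens the intervals, so the result is a random $\delta$-perturbation.

\emph{Approximate equilibria.} In a $2^{-10n}$-Nash equilibrium, delete all actions of probability below $2^{-5n}$ and renormalize. Every remaining action has regret $O(2^{-5n})$. The new profile is therefore an exact equilibrium after adding $O(2^{-5n})$ to the payoffs of individual actions. In~(b) we make this change on the leaf edges.

The induced forms of the circuit depend on the entries with a polynomial Lipschitz constant: they are obtained by composing affine maps of slope $\approx1$, inverting the expanding maps in the comparator replacements, and rescaling by polynomially bounded factors. Gate values are polynomially bounded, so any change in the coefficients can be absorbed into the constants. Since $n\ge N$, we obtain a $2^{-4N}$-solution.
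\end{proof}

We can now state and prove the main results.

\begin{theorem}\label{thm:band}
There is a constant $w$ such that the following holds for every fixed $\alpha>0$. Suppose a randomized polynomial-time algorithm, for every $n$-player two-action normalized polymatrix game of bandwidth $w$, finds a $1/3$-accurate profile of the game perturbed by full noise of magnitude $n^{-\alpha}$, with probability at least $1/2$ over the noise and its own coins. Then every problem in PPAD has a Las Vegas algorithm with expected polynomial running time.
\end{theorem}

\begin{theorem}\label{thm:tree}
There are constants $m$ and $r>0$ such that the following holds for every fixed $\alpha>0$. Suppose a randomized polynomial-time algorithm, for every $n$-player tree polymatrix game with at most $m$ actions per player and entries in $[-1,1]$, finds an $r$-accurate profile of the game perturbed by zero-preserving noise of magnitude $n^{-\alpha}$, with probability at least $1/2$. Then every problem in PPAD has a Las Vegas algorithm with expected polynomial running time.
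\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:band} and~\ref{thm:tree}]
Given a coloring $C$, build the circuit of Lemma~\ref{lem:circuit} and the appropriate game of Lemma~\ref{lem:games}. Let $r=\eta/3$. Sample the noise to the polynomial precision that the algorithm can read, and run the algorithm.

With probability at least $1/2-o(1)$, the algorithm succeeds and the conclusions of both lemmas hold. Its output is then within $r$ of a $2^{-10n}$-Nash equilibrium. That equilibrium has three clean samples that show all three colors on one unit square. Comparing the designated probabilities in the output with $\eta/2$ recovers every clean sample.

Test the unit squares that contain the nine decoded points. With probability at least $1/2-o(1)$, one of them solves $C$. A solution can be verified, so we repeat until one is found. The theorem of Chen and Deng completes the proof.
\end{proof}

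\begin{thebibliography}{99}

\bibitem{BLP} S.~Barman, K.~Ligett, and G.~Piliouras. Approximating Nash equilibria in tree polymatrix games. In \emph{SAGT}, 2015. arXiv:1604.02676.

\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem{BBHR} S.~Boodaghians, J.~Brakensiek, S.~B. Hopkins, and A.~Rubinstein. Smoothed complexity of 2-player Nash equilibria. In \emph{FOCS}, 2020. arXiv:2007.10857.

\bibitem{CD} X.~Chen and X.~Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science}, 410(44), 2009.

\bibitem{CDT} X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1), 2009.

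\bibitem{DFS} A.~Deligkas, J.~Fearnley, and R.~Savani. Tree polymatrix games are PPAD-hard. In \emph{ICALP}, 2020. Extended version: Path polymatrix games are PPAD-hard, arXiv:2002.12119.

\bibitem{EGG} E.~Elkind, L.~A. Goldberg, and P.~W. Goldberg. Nash equilibria in graphical games on trees revisited. In \emph{EC}, 2006.

\bibitem{Fal} K.~J. Falconer. Sets with prescribed projections and Nikodym sets. \emph{Proceedings of the London Mathematical Society}, 53(1), 1986.

\bibitem{KLS} M.~Kearns, M.~L. Littman, and S.~Singh. Graphical models for game theory. In \emph{UAI}, 2001.

\bibitem{Meh} R.~Mehta. Constant rank bimatrix games are PPAD-hard. In \emph{STOC}, 2014.

\bibitem{OI} L.~E. Ortiz and M.~T. Irfan. FPTAS for mixed-strategy Nash equilibria in tree graphical games and their generalizations. arXiv:1602.05237, 2016.

\bibitem{AR} A.~Rubinstein. Inapproximability of Nash equilibrium. In \emph{STOC}, 2015.

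\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem{ST06} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms and heuristics: Progress and open questions. In \emph{Foundations of Computational Mathematics, Santander 2005}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
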